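# Strong convergence of a stabilized sequential quadratic programming method in function spaces for almost every linear perturbation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study a variant of Yamakawa's stabilized sequential quadratic programming (SQP) method for nonconvex problems in a separable Hilbert space. The known global analysis of that method presupposes that the iterates converge in norm. We prove such convergence for feasible, continuously differentiable problems satisfying standard boundedness and weak lower semicontinuity assumptions. For almost every linear perturbation of the objective, every bounded sequence of iterates along which the Lagrangians satisfy a uniform Gårding-type inequality converges strongly, as a whole, to an asymptotic Karush-Kuhn-Tucker (AKKT) point. No constraint qualification, second-order sufficient condition, or Łojasiewicz inequality is assumed, and Lagrange multipliers need not exist. For a cubic elliptic control problem whose state bounds admit the zero state, we verify all hypotheses, including boundedness. The method then converges from any starting point for almost every desired state, without a Slater condition. Two examples show that neither the exceptional null set nor the Gårding-type inequality can be omitted.

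**KEYWORDS**

Asymptotic KKT conditions; function space; genericity; stabilized SQP method; state constraints; strong convergence

**AMS CLASSIFICATION**

49K27; 49M37; 90C48; 90C55

## 1. Introduction

This paper deals with the family of problems

$$
\underset{x\in W}{\text{Minimize}}\ \ f_w(x):=f(x)-(w,x)\qquad\text{subject to}\quad g(x)=0,\ \ h(x)\ge 0, \tag{1}
$$

where $W$ is a separable real Hilbert space, $g$ takes values in a Hilbert space, and $h$ takes values in a product of $L^2$ spaces. The parameter $w\in W$ may represent a load in an obstacle problem or a desired state in a control problem.

Yamakawa [20] extended the stabilized SQP method of Wright [19] and Gill and Robinson [10] to function spaces. The main results [20, Theorems 2 and 3] state that feasible accumulation points are Karush-Kuhn-Tucker (KKT) or AKKT points, and that accumulation points satisfying the extended Robinson constraint qualification (ERCQ) are KKT points. Their proofs assume that the whole sequence converges in norm. In [20, Remark 5], it is left open to find sufficient conditions for this assumption or to weaken it to weak convergence.

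Related work leaves this question open. For augmented Lagrangian methods, the global results on the primal iterates of nonconvex problems in [1, 5, 6, 11] concern accumulation points. For semilinear state-constrained control, Karl, Neitzel, and Wachsmuth [12] obtain strongly convergent subsequences, with KKT limits under a linearized Slater condition. Yamakawa and Oka [22] obtain one stationary accumulation point for stabilized SQP on finite dimensional manifolds. The results in [6, 18, 21] that rest on second-order sufficient conditions are local. In finite dimensions, convergence of whole sequences is usually derived from a Łojasiewicz inequality [2]. However, Example 1 below shows that in a Hilbert space the method can diverge even for a strongly convex quadratic objective with linear constraints and one circle constraint.

Our purpose is to turn the convergence assumption of [20] into a conclusion. We use the method of [20] with three changes, listed in Remark 1. Under Assumptions 1 and 2 below, we consider bounded sequences of iterates with *bounded curvature*. This is a one-sided Gårding-type inequality for the Lagrangians (Definition 2), and it does not imply the existence of multipliers. We prove the following.

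- (i) For every $w$, each weak accumulation point of the iterates at which the multipliers are updated is a strong accumulation point and an AKKT point (Proposition 3).
- (ii) For almost every $w$, the whole sequence converges strongly to an AKKT point, and an error estimate holds (Theorem 1). The exceptional set does not depend on the starting point, the parameters, or the Hessian approximations.
- (iii) Under the structural Assumption 3, bounded curvature is automatic for convex constraints, however degenerate. Only the remaining constraints need a relative form of the ERCQ, at the weak accumulation points (Theorem 2).

Corollary 1 verifies all hypotheses for a class containing the nonconvex test problem (74) of [20]. We do not cover the complementarity constrained problem of [20, Example 3].

Several ingredients are classical. Proposition 1 combines Minty's parametrization [14], the area formula, and a finite dimensional reduction in the manner of Smale [17]. Related genericity results in finite dimensions appear in [7, 8, 16]. The proof of Theorem 1 adapts known arguments on Lyapunov functions with few critical values [3] and on isolated accumulation points [15]. The difficulty here is that the iterates are infeasible, the multipliers may be unbounded, and the merit function changes infinitely often, with increases that are not known to be summable.

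Section 2 gives the setting and a genericity result. Section 3 states the method, and Section 4 proves its convergence. Section 5 contains the application and the examples, and Section 6 concludes.

Inner products and norms of Hilbert spaces are written without subscripts, and derivatives of functionals are identified with gradients. We write $B_R$ for the closed ball of radius $R$ about $0$ in $W$, $\rightharpoonup$ for weak convergence, and $[\cdot]_+$ for the positive part. The symbol $\lesssim$ hides a constant independent of the iteration.

## 2. Preliminaries

### 2.1. Problem setting

Let $U$ be a Hilbert space, $V:=L^2(\Omega_1)\times\dots\times L^2(\Omega_m)$, and $c:=(g,h)\colon W\to U\times V$. In the notation of [20], we take $X=W$. We define

$$
K:=\{0\}\times\{z\in V;\ z\ge0\},\qquad K^+:=U\times\{z\in V;\ z\ge 0\},
$$

and let $\Pi(\pi,z):=(\pi,[z]_+)$ be the projection onto $K^+$. The feasible set, the constraint violation, and the Lagrangian are

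$$
\mathcal S:=\{x;\ c(x)\in K\},\qquad v(x):=\|\Pi(-c(x))\|,\qquad L(x,\lambda):=f_w(x)-(\lambda,c(x)),
$$

where $\lambda=(\pi,z)\in K^+$.

Fix linearly independent vectors $e_1,e_2,\ldots\in W$. Let $\theta_1,\theta_2,\ldots$ be independent real random variables with densities such that $\sum_i\theta_ie_i$ converges almost surely. The phrase *almost every* $w$ refers to the law of this sum. Let $E$ be the closed span of all $e_i$, let $E_n$ be the span of the first $n$, and let $P_n$ be the orthogonal projection onto $E_n$. If the family is finite, we put $E_n:=E$ for large $n$. Every nondegenerate centered Gaussian measure on $W$ is of this form with $E=W$.

We call a linear operator $T$ from $W$ into a Banach space *admissible* if it is compact and vanishes on $E^\perp$. Then $\|T(I-P_n)\|\to0$, because the $E$-component of $(I-P_n)d_n$ tends weakly to zero for every bounded sequence $\{d_n\}$.

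### 2.2. Optimality conditions

The following notion is [20, Definition 3], with multipliers taken in $U\times V$; see also [11].

**Definition 1.** *A point $x\in\mathcal S$ is an AKKT point if there are $x^i\to x$ and $\lambda^i=(\pi^i,z^i)\in K^+$ with $L_x(x^i,\lambda^i)\to0$ and $(z^i,[h(x^i)]_+)\to0$.*

**Definition 2.** *A set $\mathcal P\subset W\times K^+$ has bounded curvature if, for each $R>0$, there are $\mu>0$, an admissible $T$, and a nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$ such that*

$$
f(x')-f(x)-(f'(x),d)+(\lambda,c(x)+c'(x)d)\ \ge\ \mu\|d\|^2-\|Td\|^2-\omega(v(x)) \tag{2}
$$

*for all $(x,\lambda)\in\mathcal P$ and $x'\in\mathcal S$ with $x,x'\in B_R$, where $d:=x'-x$.*

The left side of (2) equals $f_w(x')-L(x,\lambda)-(L_x(x,\lambda),d)$. Since $\|Td\|^2$ may be large, (2) is not a sufficient optimality condition, and it allows saddle points.

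For $R,n\in\mathbb N$ and $s\ge0$, put $\mathcal S_R:=\mathcal S\cap B_R$, $Q_n(d):=\frac1n\|d\|^2-n\|P_nd\|^2$, and

$$
\Sigma_{R,n}(w,s):=\{x\in\mathcal S_R;\ f_w(x')\ge f_w(x)+Q_n(x'-x)-s^2\ \ \forall x'\in\mathcal S_R\}.
$$

The next result needs no regularity of the constraints.

**Proposition 1.** *Let $f$ be continuous and bounded on bounded sets, and let $\mathcal S$ be closed. For almost every $w$ and all $R,n\in\mathbb N$, the following statements hold:*

- (i) *$\Sigma_{R,n}(w,0)$ is finite;*
- (ii) *each $x_*\in\Sigma_{R,n}(w,0)$ has a neighborhood $\mathcal N$ and a constant $C$ such that $\|x-x_*\|\le Cs$ for all $s\ge0$ and $x\in\Sigma_{R,n}(w,s)\cap\mathcal N$.*

*Proof.* It suffices to fix $R$ and $n$ with $\mathcal S_R\neq\emptyset$. We omit the subscripts of $\Sigma$ and $P_n$. Fix $w^0\in W$, and consider $w=w^0+e$ with $e\in E_n$. The function

$$
\psi(u):=\sup_{x\in\mathcal S_R}\big\{(u,Px)-f_{w^0}(x)-n\|Px\|^2\big\},\qquad u\in E_n,
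$$

is finite, convex, and $R$-Lipschitz. For $t\in E_n$, let $u(t)$ minimize $\psi+\frac12\|\cdot-t\|^2$, and put $\xi(t):=t-u(t)\in\partial\psi(u(t))$. Then $\xi$ is $1$-Lipschitz and $\|\xi(t)\|\le R$. Define

$$
G(t):=t-(2n+1)\xi(t).
$$

By Rademacher's theorem and the area formula [9, Theorems 3.1.6 and 3.2.3], the Lipschitz map $G$ is differentiable almost everywhere, and the Lebesgue measure of $G(A)$ is at most $\int_A|\det G'|$ for measurable $A$. Hence, for Lebesgue almost every $e$, the map $G$ has an invertible derivative at each point of $G^{-1}(e)$. Fix such an $e$. The set $G^{-1}(e)$ is closed, bounded, and discrete, so it is finite. Near each of its points $t_*$, we have

$$
\|t-t_*\|\le C\|G(t)-e\|. \tag{3}
$$

Let $x\in\Sigma(w,s)$, $u:=e+2nPx$, and $t(x):=u+Px$. Dropping the term $\frac1n\|x'-x\|^2$ in the definition of $\Sigma$ and expanding $\|P(x'-x)\|^2$ shows that $x$ attains the supremum $\psi(u)$ up to $s^2$. With $u':=u(t(x))$ and $\xi':=\xi(t(x))$, it follows that

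$$
\psi(u')\ge\psi(u)+(u'-u,Px)-s^2,\qquad \psi(u)\ge\psi(u')+(u-u',\xi').
$$

Since $u'-u=Px-\xi'$, adding these inequalities gives $\|Px-\xi'\|\le s$. Therefore

$$
\|G(t(x))-e\|\le(2n+1)s. \tag{4}
$$

If also $x_*\in\Sigma(w,0)$, adding the inequalities that define the two memberships gives

$$
\|x-x_*\|^2\le n^2\|P(x-x_*)\|^2+\tfrac n2s^2. \tag{5}
$$

By (4) and (5) with $s=0$, the map $x\mapsto t(x)=e+(2n+1)Px$ injects $\Sigma(w,0)$ into $G^{-1}(e)$. This proves (i). Combining (3)–(5) proves (ii).

It remains to pass from $e$ to $w$. The relation $x\in\Sigma(w,s)$ is closed in $(x,w,s)$. Statement (i) fails exactly when there is a sequence of distinct points in $\Sigma(w,0)$. Statement (ii) fails exactly when there are $x_*\in\Sigma(w,0)$ and $x^j\in\Sigma(w,s_j)$ with $js_j<\|x^j-x_*\|\le1/j$ for all $j$. Thus the set of exceptional $w$ is a union of projections of Borel subsets of Polish spaces. It is therefore analytic and universally measurable [13, Theorem 21.10]. The vector $\sum_{i\le n}\theta_ie_i$ has a density on $E_n$ and is independent of $\sum_{i>n}\theta_ie_i$. Fubini's theorem completes the proof. □

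## 3. A stabilized SQP method

As in [20], the merit function is the augmented Lagrangian

$$
F(x;\bar\lambda,\sigma):=f_w(x)+\frac\sigma2\big\|\Pi\big(\bar\lambda-c(x)/\sigma\big)\big\|^2,
$$

whose gradient is $F'(x;\bar\lambda,\sigma)=L_x(x,\Pi(\bar\lambda-c(x)/\sigma))$. The following assumption is in force from now on.

**Assumption 1.**

- (A1) *$f$ and $c$ are continuously Fréchet differentiable.*
- (A2) *The operators $H_k$ used below are self-adjoint, and there is $\nu>0$ with $\|H_k\|\le\nu$ and $H_k+\sigma_k^{-1}g'(x_k)^*g'(x_k)\ge\nu^{-1}I$ for all $k$.*

### 3.1. The search direction

Eliminating the dual variables from the stabilized quadratic subproblem [20, (11)] leaves the minimization of

$$
q_k(p):=(f_w'(x_k),p)+\frac12(H_kp,p)+\frac{\sigma_k}2\Big\|\Pi\Big(\bar\lambda_k-\frac{c(x_k)+c'(x_k)p}{\sigma_k}\Big)\Big\|^2 .
$$

We take any $p_k$ that passes the following test, and we define a trial multiplier $\tilde\lambda_k$:

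$$
\|q_k'(p_k)\|\le\frac{\|p_k\|}{2\nu},\qquad \tilde\lambda_k:=\Pi\Big(\bar\lambda_k-\frac{c(x_k)+c'(x_k)p_k}{\sigma_k}\Big). \tag{6}
$$

By (A2), $q_k'$ is strongly monotone with modulus $1/\nu$. Thus $q_k$ has a unique minimizer, and this minimizer passes the test. If it is nonzero, so do all nearby points. Since $q_k'(0)=F'(x_k;\bar\lambda_k,\sigma_k)$, strong monotonicity and (6) give

$$
(F'(x_k;\bar\lambda_k,\sigma_k),p_k)\le-\frac{\|p_k\|^2}{2\nu}. \tag{7}
$$

### 3.2. The primal update

Write $F_k:=F(x_k;\bar\lambda_k,\sigma_k)$. Given $\beta,\varepsilon,\rho\in(0,1)$, let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\ldots\}$ such that

$$
F(x_k+\alpha p_k;\bar\lambda_k,\sigma_k)\le F_k+\varepsilon\alpha\max\{(F'(x_k;\bar\lambda_k,\sigma_k),p_k),\,-\rho\|p_k\|^2\}. \tag{8}
$$

It exists by (7). Put $x_{k+1}:=x_k+\alpha_kp_k$, $F_k^+:=F(x_{k+1};\bar\lambda_k,\sigma_k)$, and $\kappa:=\varepsilon\min\{\rho,1/(2\nu)\}$. Then

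$$
F_k^+\le F_k-\Gamma_k,\qquad \Gamma_k:=\kappa\|p_k\|\,\|x_{k+1}-x_k\|. \tag{9}
$$

### 3.3. Formal statement

For $\lambda=(\pi,z)\in K^+$, the residual

$$
r(x,\lambda):=\|L_x(x,\lambda)\|+v(x)+(z,[h(x)]_+)
$$

vanishes exactly at KKT pairs. We abbreviate $r_{k+1}:=r(x_{k+1},\lambda_{k+1})$.

**Algorithm 1.** Choose $\beta,\varepsilon,\rho\in(0,1)$, $\sigma_0,\phi_0,\gamma_0>0$, a bounded closed convex set $D\subset K^+$, $x_0\in W$, and $\lambda_0=\bar\lambda_0\in D$. For $k=0,1,\ldots$, perform the following steps.

- **Step 1.** Choose $H_k$, and compute $p_k$ and $\tilde\lambda_k$ by (6).
- **Step 2.** Compute $\alpha_k$ by (8), and set $x_{k+1}:=x_k+\alpha_kp_k$.
- **Step 3.1.** If $\tilde\lambda_k\in D$ and $r(x_{k+1},\tilde\lambda_k)\le\phi_k/2$, set
$$\lambda_{k+1}:=\bar\lambda_{k+1}:=\tilde\lambda_k,\qquad \phi_{k+1}:=\phi_k/2,\qquad \sigma_{k+1}:=\min\{\sigma_k,r_{k+1}^{3/2}\}.$$
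- **Step 3.2.** Otherwise, if $\|F'(x_{k+1};\bar\lambda_k,\sigma_k)\|\le\gamma_k$, set
$$\lambda_{k+1}:=\Pi\big(\bar\lambda_k-c(x_{k+1})/\sigma_k\big),\qquad \gamma_{k+1}:=\gamma_k/2,\qquad \sigma_{k+1}:=\min\{\sigma_k/2,r_{k+1}^{3/2}\},$$
and let $\bar\lambda_{k+1}$ be the projection of $\lambda_{k+1}$ onto $D$.

Quantities that are not assigned keep their values. Stop if $r_{k+1}=0$ in Step 3.1 or 3.2.

**Remark 1.** Algorithm 1 differs from [20, Algorithm 2] in three respects.

- The test (6) replaces the inexactness conditions (14) and (15) there.
- The penalty rule uses the residual at the new iterate and also acts in Step 3.1, in the spirit of [10].
- The two weighted residual tests are merged into one, measured in Hilbert norms.

## 4. Global convergence of Algorithm 1

A *run* is a sequence generated by Algorithm 1. A finite run ends at a KKT point, so we consider infinite runs. A run is *bounded* if $\{x_k\}$ is bounded. Let $\mathcal I$ and $\mathcal J$ be the sets of iterations in which the updates of Steps 3.1 and 3.2, respectively, are made. For $k\in\mathcal I\cup\mathcal J$, we call $x_{k+1}$ a *successful iterate*. Put $M:=\sup_{\lambda\in D}\|\lambda\|$ and

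$$
\mathcal P:=\{(x_{k+1},\lambda_{k+1});\ k\in\mathcal I\cup\mathcal J\}\ \cup\ \{(x_k,\tilde\lambda_k);\ \|p_k\|\le1\}.
$$

We say that the run has *bounded curvature* if $\mathcal P$ does.

**Lemma 1.** *Write $x:=x_{k+1}$ and $\lambda=(\pi,z):=\lambda_{k+1}$.*

- (i) *If $k\in\mathcal I$, then $r(x,\lambda)\le\phi_k/2$ and $(\lambda,c(x))\le(1+M)\phi_k/2$.*
- (ii) *If $k\in\mathcal J$, then $\|L_x(x,\lambda)\|\le\gamma_k$, $(z,[h(x)]_+)\le\sigma_kM^2/4$, and*
$$(\lambda,c(x))\le\tfrac{\sigma_k}2(M^2-\|\lambda\|^2). \tag{10}$$
- (iii) *If $\{f'(x_k)\}$ is bounded, then $\|L_x(x_k,\tilde\lambda_k)\|\lesssim\|p_k\|$ and $(\tilde\lambda_k,c(x_k))\lesssim\sigma_k+\|p_k\|$ for all $k$ with $\|p_k\|\le1$.*

*Proof.* Item (i) follows from $(\lambda,c(x))=(z,[h(x)]_+)-(\lambda,\Pi(-c(x)))$ and $\lambda\in D$.

If $\lambda=\Pi(\bar\lambda-\zeta/\sigma)$ with $\|\bar\lambda\|\le M$, then $(\lambda,\bar\lambda-\zeta/\sigma)=\|\lambda\|^2$. Hence

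$$
(\lambda,\zeta)=\sigma\big((\lambda,\bar\lambda)-\|\lambda\|^2\big)\le\tfrac\sigma2(M^2-\|\lambda\|^2). \tag{11}
$$

This gives (10). The pointwise bound $[\bar z-h/\sigma]_+[h]_+\le\sigma\bar z^2/4$ completes (ii).

For (iii), note that $L_x(x_k,\tilde\lambda_k)=q_k'(p_k)-H_kp_k$, and use (6). Moreover, (11) with $\zeta=c(x_k)+c'(x_k)p_k$ yields

$$
(\tilde\lambda_k,c(x_k))\le\tfrac{\sigma_k}2M^2-(f_w'(x_k)-L_x(x_k,\tilde\lambda_k),p_k).\qquad\square
$$

The next lemma controls the increases $b_k:=[F_{k+1}-F_k^+]_+$ caused by Step 3. They vanish for $k\notin\mathcal I\cup\mathcal J$.

**Lemma 2.** *The following statements hold:*

- (i) *$\sum_{k\in\mathcal I}b_k<\infty$;*
- (ii) *if $f_w(x_{k+1})$ and $\sigma_k\|\lambda_{k+1}\|^2$ are bounded above for $k\in\mathcal J$, then $\sup_kF_k<\infty$;*
- (iii) *if $\mathcal J$ is infinite and $\sigma_k\|\lambda_{k+1}\|^2\to0$ along $\mathcal J$, then $b_k\to0$ along $\mathcal J$.*

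*Proof.* For $\bar\lambda\in D$, nonexpansiveness of $\Pi$ gives

$$
\big|\,\|\Pi(\sigma\bar\lambda-c(x))\|-v(x)\big|\le\sigma M. \tag{12}
$$

Hence $F(x;\bar\lambda,\sigma)$ differs from $f_w(x)+v(x)^2/(2\sigma)$ by at most $Mv(x)+\sigma M^2/2$. With $v:=v(x_{k+1})$, we obtain

$$
b_k\le\frac{v^2}2\Big(\frac1{\sigma_{k+1}}-\frac1{\sigma_k}\Big)+2Mv+\sigma_kM^2.
$$

The bracket is at most $r_{k+1}^{-3/2}$ for $k\in\mathcal I$, and at most $r_{k+1}^{-3/2}+1/\sigma_k$ for $k\in\mathcal J$. Since $v\le r_{k+1}$,

$$
b_k\le v^{1/2}+2Mv+\sigma_kM^2+\begin{cases}0,&k\in\mathcal I,\\ v^2/\sigma_k,&k\in\mathcal J.\end{cases} \tag{13}
$$

At the $i$th element of $\mathcal I$, we have $v\le2^{-i}\phi_0$ and $\sigma_{k+1}\le(2^{-i}\phi_0)^{3/2}$. This proves (i).

For $k\in\mathcal J$, (12) gives $v\le\sigma_k(\|\lambda_{k+1}\|+M)$, and

$$
F_k^+=f_w(x_{k+1})+\tfrac{\sigma_k}2\|\lambda_{k+1}\|^2. \tag{14}
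$$

Thus (13) implies (iii). Under the hypothesis of (ii), it also shows that $F_k^++b_k$ is bounded above on $\mathcal J$. By (9), between elements of $\mathcal J$ the merit value can rise only through the summable terms in (i). This proves (ii). □

We first obtain the counterpart of [20, Theorem 2 and Proposition 7]. It uses only first derivatives and applies, in particular, to every convergent run.

**Proposition 2.** *Suppose that $\{x_k\}$ is bounded and that $f,f',c,c'$ are bounded on it. Then $\mathcal I\cup\mathcal J$ is infinite and $\sigma_k\to0$. Every strong accumulation point of the successful iterates is stationary for $v^2$, and it is an AKKT point if it is feasible.*

*Proof.* Suppose that $\mathcal I\cup\mathcal J$ is finite. Eventually the parameters are constant, and we omit them. For large $k$, we have $\|F'(x_k)\|>\gamma$. The maps $q_k'$ have a common Lipschitz constant, so (6) gives $\|F'(x_k)\|\lesssim\|p_k\|$. Hence $\|p_k\|\ge\delta$ for some $\delta>0$ and all large $k$.

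Since $\{F_k\}$ is bounded below, (9) yields $\sum_k\|x_{k+1}-x_k\|<\infty$. Thus $\{x_k\}$ converges and $\alpha_k\to0$. For large $k$, the step size $\alpha_k/\beta$ violates (8). By the mean value theorem and (7), there is $\hat x_k$ with $\|\hat x_k-x_k\|\le\|x_{k+1}-x_k\|/\beta$ and

$$
(F'(\hat x_k)-F'(x_k),p_k)\ge(1-\varepsilon)\|p_k\|^2/(2\nu).
$$

This contradicts the continuity of $F'$ at $\lim x_k$.

So $\mathcal I\cup\mathcal J$ is infinite. Either update rule, if applied infinitely often, forces $\sigma_k\to0$. By Lemma 1, the pairs $(x_{k+1},\lambda_{k+1})$ satisfy the two residual conditions of Definition 1 along $\mathcal I\cup\mathcal J$. This proves the AKKT assertion.

A limit along $\mathcal I$ is feasible and hence stationary for $v^2$. For a limit $\bar x$ along $\mathcal J$, multiply the test in Step 3.2 by $\sigma_k$ and pass to the limit. This gives $c'(\bar x)^*\Pi(-c(\bar x))=0$, which is the stationarity condition. □

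To obtain compactness, we use the following standard hypotheses.

**Assumption 2.**

- (A3) *$f,f',c,c'$ are bounded on bounded sets, and $f$ is weakly sequentially lower semicontinuous.*
- (A4) *$\mathcal S\ne\emptyset$, and $x^i\rightharpoonup x$ together with $v(x^i)\to0$ implies $x\in\mathcal S$.*

The implication in (A4) holds if $v$ is weakly lower semicontinuous, as in [20, Theorem 1].

**Proposition 3.** *Let Assumptions 1 and 2 hold, let $w$ be arbitrary, and consider a bounded run with bounded curvature. Then $v(x_k)\to0$, and there are $R,n\in\mathbb N$ with $\{x_k\}\subset B_{R-1}$ such that the following statements hold for $\Sigma:=\Sigma_{R,n}(w,0)$:*

- (i) *every weakly convergent subsequence of the successful iterates converges strongly to an AKKT point in $\Sigma$;*
- (ii) *if $\mathcal J$ is infinite, then $\sigma_k\|\lambda_{k+1}\|^2\to0$ along $\mathcal J$;*
- (iii) *for each $a>0$, there are $\delta>0$ and $k_0$ such that $\|p_k\|\ge\delta$ whenever $k\ge k_0$ and $\operatorname{dist}(x_k,\Sigma)\ge a$.*

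*Proof.* Choose $R$ with $\{x_k\}\subset B_{R-1}$ and $\mathcal S_R\neq\emptyset$. Let $\mu,T,\omega$ be as in Definition 2. Choose $n\ge\max\{2\|T\|^2,2/\mu\}$ with $\|T(I-P_n)\|^2\le\mu/8$. Then

$$
\|Td\|^2\le n\|P_nd\|^2+\tfrac\mu4\|d\|^2,\qquad |(L_x,d)|\le\tfrac1\mu\|L_x\|^2+\tfrac\mu4\|d\|^2 .
$$

Hence (2) gives, for $(x,\lambda)\in\mathcal P$ and $x'\in\mathcal S_R$,

$$
f_w(x')\ge f_w(x)+Q_n(x'-x)-(\lambda,c(x))-\tfrac1\mu\|L_x(x,\lambda)\|^2-\omega(v(x)). \tag{15}
$$

Fix $x'$ in (15). Then $-(\lambda_{k+1},c(x_{k+1}))$ is bounded above on $\mathcal J$, and by (10) so is $\sigma_k\|\lambda_{k+1}\|^2$. Lemma 2(ii) gives $\sup_kF_k<\infty$. It follows from (12) that

$$
v(x_k)\lesssim\sigma_k^{1/2}\to0. \tag{16}
$$

Now take any sequence $(x^i,\lambda^i)\in\mathcal P$ with

$$
x^i\rightharpoonup\bar x,\qquad v(x^i)\to0,\qquad L_x(x^i,\lambda^i)\to0,\qquad \limsup_i\,(\lambda^i,c(x^i))\le0. \tag{17}
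$$

By (A4), $\bar x\in\mathcal S_R$. Inserting $x'=\bar x$ in (15) gives

$$
\tfrac1n\|x^i-\bar x\|^2-(\lambda^i,c(x^i))\le f_w(\bar x)-f_w(x^i)+n\|P_n(x^i-\bar x)\|^2+o(1).
$$

The upper limit of the right side is at most zero, by (A3) and because $P_n$ has finite rank. Thus $x^i\to\bar x$ and $(\lambda^i,c(x^i))\to0$. Passing to the limit in (15) for arbitrary $x'$ shows that $\bar x\in\Sigma$.

By Lemma 1 and (16), every weakly convergent subsequence of the successful iterates satisfies (17). Together with Proposition 2, this proves (i). It also shows that $(\lambda_{k+1},c(x_{k+1}))\to0$ along $\mathcal I\cup\mathcal J$, so (10) gives (ii).

If (iii) failed, there would be a weakly convergent subsequence with $p_k\to0$ and $\operatorname{dist}(x_k,\Sigma)\ge a$. By Lemma 1(iii), the pairs $(x_k,\tilde\lambda_k)$ would satisfy (17), which is a contradiction. □

Next we give checkable conditions for bounded curvature. Split the components of the constraints into two groups, $c=(c_a,c_b)$. Split $K=K_a\times K_b$ and $\lambda=(\lambda_a,\lambda_b)$ accordingly. Either group may be empty.

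**Assumption 3.**

- (B1) *The equality components of $c_a$ are affine, and its inequality components are concave in the pointwise order.*
- (B2) *$c_b$ is continuously differentiable as a map into a Banach space $\mathcal Y$ that is continuously embedded in its Hilbert range space. Moreover, $x^i\rightharpoonup x$ implies $c_b'(x^i)\to c_b'(x)$ in $\mathcal L(W,\mathcal Y)$.*
- (B3) *For each $R>0$, there are $\mu,T,\omega$ as in Definition 2 such that, for $x\in B_R$, $x'\in\mathcal S\cap B_R$, and $d=x'-x$,*
$$f(x')-f(x)-(f'(x),d)-R\|c_b(x')-c_b(x)-c_b'(x)d\|_{\mathcal Y}\ge\mu\|d\|^2-\|Td\|^2-\omega(v(x)).$$

Put $\mathcal C:=\{x;\ c_a(x)\in K_a\}$ and $K_{\mathcal Y}:=K_b\cap\mathcal Y$. We say that the *relative ERCQ* holds at a possibly infeasible point $x$ if

$$
0\in\operatorname{int}_{\mathcal Y}\big(c_b(x)+c_b'(x)(\mathcal C-x)-K_{\mathcal Y}\big).
$$

This condition is of Zowe-Kurcyusz type [23]. It is the ERCQ of [20] when $c_a$ is absent, and it is trivially true when $c_b$ is absent and $\mathcal S\neq\emptyset$. The multiplier estimate in the next proof follows the usual argument, cf. [6, 23].

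**Proposition 4.** *Let Assumptions 1–3 hold, and consider a bounded run. If the relative ERCQ holds at every weak accumulation point of $\{x_k\}$, then $\|\lambda_b\|_{\mathcal Y^*}$ is bounded on $\mathcal P$, and the run has bounded curvature.*

*Proof.* For $x'\in\mathcal C$ and $\lambda\in K^+$, (B1) gives

$$
(\lambda_a,c_a(x)+c_a'(x)(x'-x))\ge(\lambda_a,c_a(x'))\ge0. \tag{18}
$$

Consequently,

$$
(\lambda_b,c_b(x)+c_b'(x)(x'-x))\le(\lambda,c(x))+(f_w'(x)-L_x(x,\lambda),x'-x). \tag{19}
$$

By Lemma 1, the right side is bounded above for $(x,\lambda)\in\mathcal P$ and bounded $x'$.

Suppose that $(x^i,\lambda^i)\in\mathcal P$ and $\|\lambda^i_b\|_{\mathcal Y^*}\to\infty$. We may assume that $x^i\rightharpoonup\bar x$, where $\bar x$ is a weak accumulation point of the run. We use the Robinson-Ursescu theorem [4, Theorem 2.70]: if a multifunction between Banach spaces has a closed convex graph and $0$ is interior to its range, then $0$ is interior to the image of any ball centered at a preimage of $0$. Hence there are $\delta,R'>0$ such that each $\zeta$ with $\|\zeta\|_{\mathcal Y}\le\delta$ belongs to $c_b(\bar x)+c_b'(\bar x)(x'-\bar x)-K_{\mathcal Y}$ for some $x'\in\mathcal C\cap B_{R'}$.

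By (B2), $c_b'$ converges to $c_b'(\bar x)$ uniformly on the segments from $\bar x$ to $x^i$. Therefore

$$
\epsilon_i:=\sup_{x'\in B_{R'}}\|c_b(x^i)+c_b'(x^i)(x'-x^i)-c_b(\bar x)-c_b'(\bar x)(x'-\bar x)\|_{\mathcal Y}\to0 .
$$

Since $\lambda_b^i$ is nonnegative on $K_{\mathcal Y}$, (19) gives $(\lambda^i_b,\zeta)\le C+\epsilon_i\|\lambda_b^i\|_{\mathcal Y^*}$ with $C$ independent of $i$ and $\zeta$. Taking the supremum over $\zeta$ yields $(\delta-\epsilon_i)\|\lambda_b^i\|_{\mathcal Y^*}\le C$, a contradiction.

Finally, for $x'\in\mathcal S$, (18) and $(\lambda_b,c_b(x'))\ge0$ imply

$$
(\lambda,c(x)+c'(x)d)\ge-\|\lambda_b\|_{\mathcal Y^*}\|c_b(x')-c_b(x)-c_b'(x)d\|_{\mathcal Y}.
$$

Thus (2) follows from (B3) with a sufficiently large $R$. □

We can now prove the main results.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a null set, depending only on $f$, $\mathcal S$, and the law of $w$, such that for every $w$ outside it, every bounded infinite run with bounded curvature has the following properties.*

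- (i) *The whole sequence $\{x_k\}$ converges strongly to an AKKT point $x_*$ of (1).*
- (ii) *$(f_w'(x_*),d)\ge0$ for every $d$ in the contingent cone of $\mathcal S$ at $x_*$.*
- (iii) *For all large $k\in\mathcal I\cup\mathcal J$, the pair $(x,\lambda)=(x_{k+1},\lambda_{k+1})$ satisfies*
$$\|x-x_*\|^2\lesssim\|L_x(x,\lambda)\|^2+[(\lambda,c(x))]_++\omega(v(x))+\operatorname{dist}(x,\mathcal S).$$
- (iv) *If $\operatorname{dist}(x_k,\mathcal S)+\omega(v(x_k))\lesssim v(x_k)^\vartheta$ for some $\vartheta>0$, then the successful iterates converge R-linearly along each of $\mathcal I$ and $\mathcal J$ that is infinite.*

*Here $\omega$ is the function of Definition 2 for the radius $R$ of Proposition 3.*

*Proof.* Let $w$ satisfy the conclusions of Proposition 1. Then the set $\Sigma$ of Proposition 3 is finite, and the distance of the successful iterates to $\Sigma$ tends to zero.

*Step 1: the descent becomes small.* If $\mathcal J$ is finite, then $\sum_kb_k<\infty$ by Lemma 2(i). Since $\{F_k\}$ is bounded below, (9) gives

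$$
\textstyle\sum_k\Gamma_k<\infty. \tag{20}
$$

Suppose that $\mathcal J$ is infinite, and let $k'$ denote the successor of $k$ in $\mathcal J$. By (9),

$$
0\le\sum_{i=k+1}^{k'}\Gamma_i\le F_k^+-F_{k'}^++b_k+\sum_{i\in\mathcal I,\ i>k}b_i. \tag{21}
$$

The last two terms tend to zero by Lemma 2 and Proposition 3(ii). Hence $F_{k'}^+\le F_k^++o(1)$. By (14) and Proposition 3, the distance from $F_k^+$ to the finite set $f_w(\Sigma)$ tends to zero along $\mathcal J$. The element of $f_w(\Sigma)$ nearest to $F_k^+$ is therefore eventually nonincreasing, and so eventually constant. Thus $F_k^+$ converges along $\mathcal J$, and (21) yields

$$
\sum_{i=k+1}^{k'}\Gamma_i\to0\qquad(k\to\infty,\ k\in\mathcal J). \tag{22}
$$

*Step 2: leaving a point of $\Sigma$ requires a fixed descent.* Let $a>0$ be so small that distinct points of $\Sigma$ are more than $4a$ apart. Take $\delta\le a$ and $k_0$ from Proposition 3(iii). We claim that, for $\bar x\in\Sigma$ and $k_0\le j<l$,

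$$
\|x_j-\bar x\|\le a\ \text{ and }\ \sum_{i=j}^{l-1}\Gamma_i<\kappa\delta a\quad\Longrightarrow\quad\|x_i-\bar x\|\le3a\quad(j\le i\le l). \tag{23}
$$

Otherwise, let $l'$ be the first index after $j$ with $\|x_{l'}-\bar x\|>3a$. Let $j'$ be the last index before $l'$ with $\|x_{j'}-\bar x\|\le a$.

If $\|x_{j'+1}-x_{j'}\|\ge a$, then also $\|p_{j'}\|\ge a$, and $\Gamma_{j'}\ge\kappa a^2\ge\kappa\delta a$. In the remaining case, $\|x_{j'+1}-\bar x\|<2a$, so the steps from $x_{j'+1}$ to $x_{l'}$ have total length greater than $a$. Each of these steps starts at a distance in $(a,3a]$ from $\bar x$, and hence at a distance greater than $a$ from $\Sigma$. Each therefore has $\|p_i\|\ge\delta$, and the corresponding $\Gamma_i$ sum to at least $\kappa\delta a$. Both cases contradict the hypothesis of (23).

*Step 3: convergence.* If $\mathcal J$ is finite, apply (20) and (23) from a sufficiently late successful iterate. All subsequent iterates then lie within $3a$ of one point of $\Sigma$.

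If $\mathcal J$ is infinite, take $k\in\mathcal J$ large and $\bar x\in\Sigma$ with $\|x_{k+1}-\bar x\|\le a$. By (22) and (23), the iterates up to $x_{k'+1}$ stay within $3a$ of $\bar x$. The point $x_{k'+1}$ is also within $a$ of $\Sigma$, and hence within $a$ of the same $\bar x$. By induction, all subsequent iterates lie within $3a$ of $\bar x$.

Since $a$ is arbitrarily small, $\{x_k\}$ is a Cauchy sequence. Its limit $x_*$ is an AKKT point in $\Sigma$ by Proposition 3(i). This proves (i). Since $\|x_*\|<R$ and $Q_n$ is quadratic, (ii) follows from the definition of $\Sigma$.

*Step 4: the estimates.* Choose $x^\circ\in\mathcal S$ with $\|x-x^\circ\|\le2\operatorname{dist}(x,\mathcal S)$. As $k\to\infty$, we have $x^\circ\to x_*$, so eventually $x^\circ\in\mathcal S_R$. Both $f_w$ and $Q_n$ are Lipschitz on bounded sets. Therefore (15) shows that $x^\circ\in\Sigma_{R,n}(w,s)$, where $s^2$ is a constant multiple of the right side of (iii). Proposition 1(ii) now gives (iii).

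Under the hypothesis of (iv), Lemma 1 and (16) bound each term in (iii) by a constant times a positive power of $\phi_k$ along $\mathcal I$, or of $\gamma_k+\sigma_k$ along $\mathcal J$. These quantities are at least halved from one element of the respective set to the next. □

**Theorem 2.** *Let Assumptions 1–3 hold. For almost every $w$, the following is true for every bounded infinite run. If the relative ERCQ holds at each weak accumulation point of $\{x_k\}$, then all conclusions of Theorem 1 hold. In addition, there is $\ell\in\mathcal Y^*$, nonnegative on $K_{\mathcal Y}$, such that*

$$
\langle\ell,c_b(x_*)\rangle=0,\qquad (f_w'(x_*)-c_b'(x_*)^*\ell,\ x'-x_*)\ge0\quad\forall x'\in\mathcal C. \tag{24}
$$

*In particular, no constraint qualification is needed if $c_b$ is absent, and $x_*$ is a KKT point with multiplier $\ell$ if $c_a$ is absent.*

*Proof.* Proposition 4 allows us to apply Theorem 1. It also shows that the $b$-components of $\lambda_{k+1}$, $k\in\mathcal I\cup\mathcal J$, are bounded in $\mathcal Y^*$. They thus have a weak\* cluster point $\ell$, which is nonnegative on $K_{\mathcal Y}$. Passing to the limit in (19), using Lemma 1 and $x_k\to x_*$, gives

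$$
\langle\ell,c_b(x_*)+c_b'(x_*)(x'-x_*)\rangle\le(f_w'(x_*),x'-x_*)\qquad\forall x'\in\mathcal C.
$$

The choice $x'=x_*$ and the inclusion $c_b(x_*)\in K_{\mathcal Y}$ yield $\langle\ell,c_b(x_*)\rangle=0$. Then (24) follows. □

**Remark 2.** Theorem 1 also applies to nonconvex constraints whose derivative vanishes on the entire feasible set. Under Assumptions 1 and 2, let the only constraint be $g(x)=\frac12\|\Phi(x)\|^2=0$, where $\Phi$ is a $C^1$ map into a Hilbert space. Suppose that the operators $\Phi'(x)^*$ are uniformly bounded below on bounded sets, and that the inequality in (B3) holds with $\Phi$ in place of $c_b$. For a bounded run and $(x,\pi)\in\mathcal P$, the vector $\zeta:=\pi\Phi(x)$ is bounded, because $\Phi'(x)^*\zeta=f_w'(x)-L_x(x,\pi)$. For feasible $x'=x+d$,

$$
\pi\big(g(x)+g'(x)d\big)=-\tfrac12(\zeta,\Phi(x))-\big(\zeta,\Phi(x')-\Phi(x)-\Phi'(x)d\big).
$$

The first term is $O(v(x)^{1/2})$, so (2) holds. Thus every bounded run has bounded curvature, although a KKT point exists only where $f_w'=0$.

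## 5. An application and two examples

### 5.1. State-constrained semilinear control

Let $\Omega\subset\mathbb R^N$, $N\le3$, be a bounded convex domain, and let $\eta>0$. Consider

$$
\begin{aligned}
&\underset{y,u}{\text{Minimize}}&&\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\eta2\|u\|_{L^2}^2\\
&\text{subject to}&&-\Delta y+y^3=u,\qquad y_a\le y\le y_b,
\end{aligned} \tag{25}
$$

where $y_a\le0\le y_b$ belong to $L^2(\Omega)$. Either bound may be omitted, and the two bounds may coincide on part of $\Omega$. We take $W:=(H^2(\Omega)\cap H_0^1(\Omega))\times L^2(\Omega)$ with the norm $(\|\Delta y\|_{L^2}^2+\|u\|_{L^2}^2)^{1/2}$. The first factor embeds continuously in $C^{0,1/2}(\bar\Omega)$ and compactly in $C(\bar\Omega)$.

Let $\{\psi_i\}$ be an orthonormal basis of $L^2(\Omega)$, and fix $y_d^0\in L^2(\Omega)$. Let $y_d=y_d^0+\sum_i\theta_i\psi_i$, where the $\theta_i$ are independent, have densities, and are almost surely square summable.

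**Corollary 1.** *For almost every $y_d$, every run of Algorithm 1 on (25) that satisfies (A2) either stops at a KKT point or converges in $H^2(\Omega)\times L^2(\Omega)$ to an AKKT point. If, in addition, the bounds are Lipschitz continuous with $y_a\le-\delta$ and $y_b\ge\delta$ for some $\delta>0$, then the R-linear conclusion of Theorem 1(iv) holds.*

Problem (74) of [20] satisfies these additional conditions.

*Proof.* Define $e_i$ by $(e_i,(y,u))_W=(\psi_i,y)_{L^2}$. Up to an additive constant, (25) has the form (1), and $E^\perp=\{(y,u);\ y=0\}$. Put

$$
c_a:=h=(y-y_a,\,y_b-y),\qquad c_b:=g=-\Delta y+y^3-u,\qquad\mathcal Y:=L^2(\Omega).
$$

The compact embedding gives (A1), Assumption 2, and (B2), and (B1) is clear. The relative ERCQ holds everywhere because $\mathcal C$ contains $(0,u)$ for all $u$.

Next we check (B3). Let $x'=x+d$ be feasible, with $d=(d_y,d_u)$. On bounded sets, the linearization error of $g$ is $O(\|d_y\|_\infty^2)$, and

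$$
\|\Delta d_y\|\le\|d_u\|+C\|d_y\|_\infty+v(x).
$$

The linearization error of $f$ is at least $\frac\eta2\|d_u\|^2$. Hence (B3) holds with $\mu=\eta/8$, with $T$ a multiple of the map $d\mapsto d_y\in C(\bar\Omega)$, and with $\omega(t)=Ct^2$.

We now show that every run is bounded. For $k\in\mathcal J$, write $x_{k+1}=(y,u)$, $\lambda_{k+1}=(\pi,z)$, and $\sigma=\sigma_k$. Below, $O(1)$ refers to the $L^2$ norm. Since $\|L_x\|\le\gamma_0$, we have $\pi=-\eta u+O(1)$. Step 3.2 gives $g=\sigma(\bar\pi_k-\pi)=\sigma\eta u+O(1)$. Therefore

$$
\pi=-\frac{\eta}{1+\sigma\eta}(-\Delta y+y^3)+O(1).
$$

Testing $L_x$ with $(y,0)$ yields

$$
(y-y_d,y)-(\pi,-\Delta y+3y^3)-(z,h(y,u)-h(0,0))\le\gamma_0\|\Delta y\|.
$$

Here $h(0,0)\ge0$ and $(-\Delta y,y^3)\ge0$. Also, (11) applied to the inequality components gives $(z,h(y,u))\le\frac\sigma2(M^2-\|z\|^2)$. It follows that

$$
\frac{\eta}{1+\sigma_0\eta}\big(\|\Delta y\|^2+3\|y^3\|^2\big)+\frac\sigma2\|z\|^2\lesssim1+\|\Delta y\|+\|y^3\|.
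$$

Thus $x_{k+1}$ and $\sigma_k\|\lambda_{k+1}\|^2$ are bounded on $\mathcal J$, and Lemma 2(ii) gives $\sup_kF_k<\infty$. This bounds $u$ and $g$ at all iterates. Since $\|\Delta y\|\le\|-\Delta y+y^3\|$, the run is bounded, and Theorem 2 applies.

For the last assertion, let $m$ be the maximal pointwise violation of the bounds at $x_k=(y,u)$. The violations are uniformly $\frac12$-Hölder continuous, so the violation is at least $m/2$ on a set of measure $\gtrsim m^{2N}$. Hence $m\lesssim v(x_k)^{1/(1+N)}$. The state $y/(1+m/\delta)$, with its corresponding control, is feasible. This gives $\operatorname{dist}(x_k,\mathcal S)\lesssim m+v(x_k)\lesssim v(x_k)^{1/4}$, and Theorem 1(iv) applies. □

### 5.2. Two hypotheses that cannot be omitted

In both examples, $E=W$, $D=\{0\}$, and there are only equality constraints. After adding a constant, the objective is nonnegative. Hence $2\sigma_kF_k=2\sigma_kf_w(x_k)+\|g(x_k)\|^2$ is nonincreasing.

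**Example 1** (the exceptional set can be nonempty). Let $W=\mathbb R^2\times\ell^2$, $x=(\xi,u)$, and $w=0$. Put $d_n=(1,0)$ for odd $n$ and $d_n=(1,1)/\sqrt2$ for even $n$. Let $a_n:=2^{-n^2/2}d_n$ and $s_n:=\exp(-4^{n^2})$, and define

$$
f=\tfrac12\|u\|^2+\tfrac12|\xi|^2-\tfrac12\sum_{n\ge1}(a_n\cdot\xi)^2,\qquad g_0=|\xi|^2-1,\qquad g_n=s_n(u_n-a_n\cdot\xi)\quad(n\ge1).
$$

The objective is strongly convex and equals $\frac12$ on $\mathcal S$. Take any run with $x_0\in\mathcal S$ and $\sigma_0\le\frac14$. Then $\|g(x_k)\|^2\le\sigma_0$, so $\frac12\le|\xi|^2\le\frac32$ at all iterates. The run is infinite, because a KKT multiplier would satisfy $\pi_n=(a_n\cdot\xi)/s_n$, which is not square summable.

For $k\in\mathcal J$, write $L_x(x_{k+1},\lambda_{k+1})=(\delta_0,(\delta_n))$ and $t_n:=\sigma_k/(\sigma_k+s_n^2)$. Using $\pi_n=-g_n/\sigma_k$, we compute

$$
u_n-a_n\cdot\xi=t_n(\delta_n-a_n\cdot\xi),\qquad\sigma_k\pi_n^2=t_n(1-t_n)(\delta_n-a_n\cdot\xi)^2,
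$$

$$
\Big|(1-2\pi_0)\xi-\sum_nt_n(a_n\cdot\xi)a_n\Big|=\Big|\delta_0+\sum_n(1-t_n)\delta_na_n\Big|\le2\gamma_k. \tag{26}
$$

So $x_{k+1}$ and $\sigma_k\|\lambda_{k+1}\|^2$ are bounded on $\mathcal J$, and the run is bounded by Lemma 2(ii). Assumptions 2 and 3 hold with $c_b=g_0$, and the relative ERCQ holds wherever $\xi\ne0$. Thus the run meets the hypotheses of Theorem 2.

Suppose that $x_k\to(\xi_*,u_*)$. Then $\xi_*\neq0$, so $f'$ does not vanish at the limit. Therefore $\|\lambda_{k+1}\|$ stays away from zero at late successful iterations. Hence $\mathcal I$ is finite, and $r_{k+1}\ge\sigma_k\|\lambda_{k+1}\|\gtrsim\sigma_k$ for large $k\in\mathcal J$. It follows that $\sigma_{k+1}\ge\sigma_k^2$ eventually, and so $\gamma_k\log(1/\sigma_k)$ is bounded above.

Consequently, for each large $n$ there is $k\in\mathcal J$ with $s_n^2\le\sigma_k\le s_n$. For this $k$, we have $t_n\ge\frac12$, $t_i\le s_n/s_{n-1}^2$ for $i<n$, and $\gamma_k\lesssim4^{-n^2}$. In (26), both $\gamma_k$ and the sum over the indices other than $n$ are then $o(2^{-n^2})$. Taking the determinant with $\xi$ and letting $n\to\infty$ gives

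$$
(d\cdot\xi_*)\det(\xi_*,d)=0\qquad\text{for } d=d_1\text{ and }d=d_2.
$$

This forces $\xi_*=0$, a contradiction. Hence none of these runs converges.

**Example 2** (bounded curvature is needed, for every $w$). Let $W=L^2(0,1)$ with variable $\tau$, let $f_w(x)=\frac12\|x-w\|^2$, and put

$$
g(x)=\big(\tau x,\ \chi(\|x\|^2)\big),\qquad\chi(t):=t(t-1).
$$

Assumption 2 holds and $\mathcal S=\{0\}$. A stationary point of $v^2$ satisfies $(\tau^2+\text{const})\,x=0$, so it is $0$.

Use $H_k=I$ and solve the subproblems exactly. Choose a unit vector $x_0$ concentrated near $\tau=0$, and then choose $\sigma_0$ small, so that $2\sigma_0F_0\le10^{-2}$. Then $\|g(x_k)\|\le0.1$ for all $k$. Hence $t_k:=\|x_k\|^2$ satisfies $t_k\le0.2$ or $|t_k-1|\le0.2$. From $q_k(p_k)\le q_k(0)$, we also obtain

$$
\|g(x_k)+g'(x_k)p_k\|^2\le2\sigma_kF_k\le10^{-2}.
$$

If $|t_k-1|\le0.2$, then $\chi'(t_k)\ge0.6$, and so $|(x_k,p_k)|\le\frac16$. Thus $t_{k+1}\ge0.8-\frac13>0.2$. By induction, $|t_k-1|\le0.2$ for all $k$. The run is therefore bounded and infinite, and it stays away from $0$. By Proposition 2, its successful iterates have no strong accumulation point.

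## 6. Concluding remarks

For a variant of the method of [20], we have answered both questions of [20, Remark 5] for bounded runs with bounded curvature, under Assumptions 1 and 2. Weak accumulation points of the successful iterates are strong accumulation points and AKKT points for every $w$. The entire sequence converges strongly for almost every $w$. For problem (25), the boundedness and curvature hypotheses hold automatically.

Examples 1 and 2 show that neither the restriction on $w$ nor the curvature condition can be deleted from Theorem 1. It remains open whether whole-sequence convergence holds generically for complementarity constraints, where the curvature of the Lagrangians may be unbounded.
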